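# Automatic Learning from Negative Counterexamples beyond Automatic Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kinber and Stephan showed that automatic learners which receive positive data and negative counterexamples can learn every automatic family. We study how far this theorem extends when arbitrary hypothesis spaces are admitted. For classes closed under finite variants we prove a converse: such a class has an automatic learner which is iterative, or has hypothesis-size memory, iff it consists of finite variants of members of one automatic family. With unrestricted memory and fat texts, an indexed family closed under finite variants is learnable iff its members are, up to finite variants, accepted by automata with advice and a bounded number of states. Both converses rest on a rank bound, which also shows that no automatic learner learns all regular languages over two letters. With unrestricted memory and arbitrary texts, learnability depends on the arithmetic of the advice. If the advice is an automatic sequence, such as the Thue–Morse word, then every family which is automatic with this advice is learnable. This fails for every Sturmian word.

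**Keywords:** Inductive Inference; Automatic Learners; Negative Counterexamples; Automata with Advice; Automatic Sequences.

## 1 Introduction

In Gold's model of inductive inference [Gol67], a learner reads an enumeration of a language, called a text, and has to converge to a correct conjecture. Jain and Kinber [JK08] added a teacher who supplies a negative counterexample whenever the conjecture is not contained in the target. With this help, recursive learners can learn every indexed family. The present paper asks how much of this power remains when each update of the learner has to be computed by a finite automaton.

### 1.1 Automatic Learners and Counterexamples

Automatic learners were introduced by Jain, Luo and Stephan [JLS12] for learning automatic families, in which one finite automaton decides membership from an index and a word. From positive data alone these learners fail on very simple families, because they forget. The weakness disappears on fat texts, where every element of the target is repeated infinitely often [JLS12]. It also disappears for linear time learners with two additional work tapes [CJSS13].

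Our starting point is the theorem of Jain, Kinber and Stephan [JKS17, Theorem 14]: with negative counterexamples, every automatic family has an automatic learner, and even an iterative one. Their hypothesis spaces are automatic families by definition, so larger classes do not arise. But a conjecture is only a string, and it may equally well be read as the name of any other language. We allow this, and ask which limitations are due to the learner itself.

The counting arguments of [JLS12] do not answer this question. An automatic learner can simulate a Turing machine in the background, one step in each round. By conjecturing $\{x\}$ it can find out whether $x$ is in the target, so it can recover whatever it has forgotten. However, it must eventually stop asking. From then on it has to notice, at the speed of the text, whether some datum lies outside its conjecture. All our results come from analysing this task.

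### 1.2 Automata with Advice

An automaton with advice reads a fixed infinite word in parallel with its input. Kruckman, Rubin, Sheridan and Zax [KRSZ12] showed that a language is accepted by such an automaton iff it has finite *width*, that is, iff the words of each length have a bounded number of residuals. Jain, Luo, Semukhin and Stephan [JLSS11] studied the learning of families indexed by infinite words, under criteria designed for uncountable classes. Here conjectures remain finite strings, and the learner is never given the advice.

### 1.3 Contributions of This Paper

Suppose an automatic learner with $k$ states learns a language $L$ and all its finite extensions. Theorem 9 shows that, after finitely many words are removed from $L$, each of the matrices $(L(yz))_{|y|=a,\,z}$ has rank at most $k$. This holds for every hypothesis space and without any memory bound, even with fat texts and least counterexamples. In particular, the regular languages over two letters are not learnable (Corollary 10).

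The rank bound leads to two exact results for classes closed under finite variants. For iterative and hypothesis-size learners, automatic families are the limit, up to finite variants (Theorem 11). For indexed families, unrestricted memory and fat texts, the limit is bounded width, again up to finite variants (Theorem 13). Some closure assumption is needed in a converse of this kind, as every class with only one member is learnable.

| Memory | Texts | Classes considered | Learnable classes |
|---|---|---|---|
| Iterative or hypothesis-size | Arbitrary or fat | Closed under finite variants | Exactly those within an automatic family, up to finite variants |
| Unrestricted | Fat | Indexed, closed under finite variants | Exactly those of bounded width, up to finite variants |
| Unrestricted | Arbitrary | Automatic with advice $r$ | All if $r$ is an automatic sequence; not all if $r$ is Sturmian |

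**Table 1.** Automatic learning from negative counterexamples with arbitrary hypothesis spaces. Each row holds for arbitrary and for least counterexamples.

On arbitrary texts a word may occur only once, long before the learner has computed the advice needed to test it. Theorem 15 shows that this can be overcome when the advice is an automatic sequence. Theorem 17 gives the opposing lower bound. For a simple family with advice $r$, learnability forces $r$ to have only boundedly many recurring factors of each length along suitable arithmetic progressions. So Thue–Morse advice can always be handled, while Fibonacci advice cannot (Corollary 19). Corollary 20 exhibits classes of regular languages, given by a set $P$ of periods, which are learnable iff only finitely many primes divide members of $P$.

We use several known tools: locking sequences [BB75], crossing sequences [Hen65], the rank method of communication complexity [MS82], and its application to many instances at once (see [FKNN95]). Our learners follow the enumeration strategy of [JKS17], which bounds the forgotten data and recovers them through counterexamples.

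## 2 Preliminaries

Languages are subsets of $\Sigma^*$ for a finite alphabet $\Sigma$, and $L(x)\in\{0,1\}$ indicates whether $x\in L$. Positions in words are counted from $0$, and $x(p)$ is the letter at position $p$. We write $\Sigma^{\ge u}$ for the set of words of length at least $u$. Two languages are *finite variants* if their symmetric difference is finite. The class of all finite variants of members of $\mathcal L$ is $\mathrm{FV}(\mathcal L)$. An *indexed family* is a class which can be listed as $L_0,L_1,\dots$ so that "$x\in L_i$" is decidable in $x$ and $i$. If $\mathcal L$ is an indexed family, then so is $\mathrm{FV}(\mathcal L)$.

The convolution $conv(x_1,\dots,x_n)$ is obtained by writing the strings on parallel tracks and padding the shorter ones with a symbol @. A relation is *automatic* if the convolutions of its tuples form a regular set. A partial function is automatic if its graph is. It *has $k$ states* if this regular set is accepted by a deterministic automaton with $k$ states, whose transition function may be partial. Relations first-order definable from automatic relations are automatic [KN95]. A family $(K_\alpha)_{\alpha\in I}$ is an *automatic family* if $I$ and $\{conv(\alpha,x):\alpha\in I,\ x\in K_\alpha\}$ are regular.

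A *text* for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ in which every element of $L$ occurs. It is *fat* if every element of $L$ occurs infinitely often. The set of words occurring in a sequence $\sigma$ is $\mathrm{content}(\sigma)$.

**Definition 1 (based on [JK08, JKS17]).** A *hypothesis space* assigns a language $H_e$ to each string $e$ over some finite alphabet. A *learner* $\mathbf M$ has an initial memory $mem_0$ and an initial conjecture $e_0$. On a text $T$ for $L$ it computes, in round $n$,
$$(mem_{n+1},e_{n+1})=\mathbf M(mem_n,T(n),z_n).$$
Here $z_n=\#$ if $H_{e_n}\subseteq L$, and $z_n\in H_{e_n}-L$ otherwise.

(a) $\mathbf M$ **NCEx**-*learns* $L$ if, for every text and every choice of the $z_n$, the sequence $(e_n)$ converges to some $e$ with $H_e=L$.

(b) $\mathbf M$ **LNCEx**-*learns* $L$ if this holds whenever the counterexamples are the length-lexicographically least ones.

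(c) Learning *from fat texts* requires success on fat texts only. A class is learnt if each of its members is learnt.

**Definition 2 (see [JLS12, JKS17]).** A learner is *automatic* if $\mathbf M$ is an automatic function. It is *iterative* if always $mem_n=e_n$. It has *hypothesis-size memory* if always $|mem_n|\le |e_n|+c$, for a constant $c$.

In the names of criteria, **Auto** and **Hyp** stand for the first and the last of these restrictions, and **It** replaces **Ex** for iterative learners. In contrast to [JKS17], *the hypothesis space need not be automatic*. Our negative results hold for all hypothesis spaces. Our positive results use spaces in which "$x\in H_e$" is decidable.

**Definition 3.** (a) The *residual* of $L$ by $y$ is $y^{-1}L=\{z:yz\in L\}$. The *width* of $L$ is the supremum, over $a\in\mathbb N$, of the number of residuals $y^{-1}L$ with $|y|=a$.

(b) The *rank* of $L$ is the supremum, over $a\in\mathbb N$, of the rank over $\mathbb Q$ of the matrix $(L(yz))_{y\in\Sigma^a,\,z\in\Sigma^*}$.

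(c) [KRSZ12] A deterministic finite automaton $A$ *accepts $x$ with advice* $r\in\Gamma^\omega$ if it accepts $conv(x,r(0)\cdots r(|x|-1))$.

(d) A family $(L_\alpha)_{\alpha\in I}$ with regular $I$ is *automatic with advice $r$* if some automaton accepts exactly the set $\{conv(\alpha,x):\alpha\in I,\ x\in L_\alpha\}$ with advice $r$.

**Example 4.** (a) A *$K$-table* consists of a transition function $\{1,\dots,K\}\times\Sigma\to\{1,\dots,K\}$ and a set of accepting states. A string $\theta=\theta_0\cdots\theta_\ell$ of $K$-tables defines a language $U_\theta$ as follows. Start in state $1$ and process $x(p)$ by the transition function of $\theta_{\min(p,\ell)}$. Accept iff the final state is accepting in $\theta_{\min(|x|,\ell)}$. For fixed $K$ the languages $U_\theta$ form an automatic family.

Suppose $L$ has width at most $K$. Then for every $n$ some $\theta$ of length $n+1$ makes $U_\theta$ agree with $L$ on all words of length at most $n$. As in [KRSZ12], one uses the residuals by words of length $p$ as the states at position $p$.

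(b) For $r\in\{0,1\}^\omega$ let
$$C_r=\{x\in\{0,1,2\}^*: x(p)=r(p)\text{ for some }p<|x|\},\qquad \mathcal D_r=\{C_r\cup\{x\}:x\in\{0,1,2\}^*\}.$$
One may think of $C_r$ as the set of clauses satisfied by the assignment $r$, where $2$ marks an absent variable. The language $C_r$ has width $2$, and $\mathcal D_r$ is automatic with advice $r$.

## 3 A Rank Bound for Automatic Learners

We first isolate what a learner has to do after it has converged. For a partial function $f:\Delta^*\times\Sigma^*\to\Delta^*$ and a finite sequence $\sigma$ of words, $f(m,\sigma)$ is the result of starting from $m$ and feeding the words of $\sigma$ to $f$ in turn.

**Definition 5.** Fix $f$ and $L$. A finite sequence of words is *clean* if all its words are in $L$, and *dirty* otherwise. A string $m$ *guards $L$ on* $W\subseteq\Sigma^*$ if the following hold for sequences over $W$:

(a) $f(m,\sigma)$ is defined for every clean $\sigma$;

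(b) there are no clean $\sigma$ and dirty $\tau$ with $f(m,\sigma)=f(m,\tau)$.

**Proposition 6.** *Let $\mathbf M$ be an automatic learner with $k$ states, and let "learns" mean* **LNCEx**-*learns. There is a partial automatic function $f$ with $k$ states such that, for every $L$ which $\mathbf M$ learns from fat texts, there are a number $u$ and a nonempty set $S$ of strings with these properties.*

(a) *If $m\in S$ and $\sigma$ is clean, then $f(m,\sigma)\in S$. If $\mathbf M$ has hypothesis-size memory, then $S$ is finite.*

(b) *If $m\in S$, $\tau$ is a dirty sequence over $\Sigma^{\ge u}$, and $\mathbf M$ learns $L\cup\mathrm{content}(\tau)$ from all texts, then $f(m,\tau)$ is undefined or outside $S$.*

(c) *If $W\subseteq\Sigma^{\ge u}$ is finite and $\mathbf M$ learns $L\cup F$ from fat texts for every $F\subseteq W$, then some $m\in S$ guards $L$ on $W$.*

**Proof.** For $x\in\Sigma^*$ define
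$$f(conv(mem,z,e),x)=conv(mem',z,e)\quad\text{iff}\quad \mathbf M(mem,x,z)=(mem',e).$$
Thus $f$ follows $\mathbf M$ for as long as the conjecture stays $e$. An automaton for $f$ runs the automaton for $\mathbf M$. It blocks if the two copies of $z$ or of $e$ differ in the current column, or if the datum is $\#$. No additional states are needed.

Give $\mathbf M$ least counterexamples for $L$. There is a finite sequence $\sigma_0$ over $L\cup\{\#\}$ such that no extension over $L\cup\{\#\}$ changes the conjecture. Otherwise we could alternate extensions causing a mind change with the items of a fat text, and obtain a fat text on which $\mathbf M$ diverges. The conjecture $e$ after $\sigma_0$ satisfies $H_e=L$, because $\sigma_0$ extends to a fat text.

Let $u$ exceed the lengths of all counterexamples given during $\sigma_0$. Let $S$ consist of the strings $conv(mem,\#,e)$, where $mem$ is the memory after $\sigma_0$ or after an extension of it over $L\cup\{\#\}$. Then (a) holds.

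For $F\subseteq\Sigma^{\ge u}$, the answers given during $\sigma_0$ are also the correct least-counterexample answers for the target $L\cup F$. The conjecture $e$ gets no counterexample for this target either. So every $m\in S$ is reached by a finite sequence $\sigma_m$ over $L\cup\{\#\}$, in a run which is legitimate for all these targets. Fix a fat text $T$ for $L$.

(b) Suppose $f(m,\tau)\in S$. Then $\mathbf M$ converges to $e$ on the text $\sigma_m\tau T$ for $L\cup\mathrm{content}(\tau)$. This language differs from $H_e$, a contradiction.

(c) Suppose no member of $S$ guards $L$ on $W$. By (a), from every member of $S$ some dirty sequence over $W$ leads back into $S$. Starting anywhere in $S$, we can therefore feed
$$T(0)\,\tau_0\,T(1)\,\tau_1\,T(2)\,\tau_2\cdots$$
with dirty sequences $\tau_n$ over $W$, so that the conjecture is always $e$ and the string $m_n$ reached before $T(n)$ lies in $S$.

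Let $F$ be the set of words outside $L$ which are fed infinitely often. As $W$ is finite, $F$ is nonempty, and there is an $n$ such that $\tau_n,\tau_{n+1},\dots$ contain only words from $L\cup F$. Then $\sigma_{m_n}T(n)\,\tau_n\,T(n+1)\,\tau_{n+1}\cdots$ is a fat text for $L\cup F$ on which $\mathbf M$ converges to $e$, a contradiction. ∎

Now fix a partial automatic function $f$, an automaton for it with state set $Q$, and a string $m$. A *diagram* of height $t$ is an array with rows
$$m_0=m,\ x_1,\ m_1,\ \dots,\ x_t,\ m_t,$$
each continued by symbols @, where $m_i=f(m_{i-1},x_i)$. We call $x_1,\dots,x_t$ the *data rows*. They determine the diagram.

A *cut* is a number $a$ with $a\le|x_i|$ for all $i$. The *crossing vector* at $a$ is the element of $Q^t$ whose $i$-th entry is the state reached after the first $a$ symbols of $conv(m_{i-1},x_i,m_i)$.

**Proposition 7.** *Suppose two diagrams of the same height have equal crossing vectors at cuts $a$ and $a'$, respectively, where $a=a'$ or $a,a'\ge|m|$. Then the part of the first diagram to the left of $a$, followed by the part of the second to the right of $a'$, is a diagram.*

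**Proof.** The top row is again $m$. For each $i$, the three rows numbered like $m_{i-1},x_i,m_i$ carry an accepting run, made of two pieces which meet in the same state. Hence they form the convolution of a triple in the graph of $f$. ∎

In the next proof the learner is made to check many words at once. Its memory to the left of a fixed cut then becomes negligible, and only the states crossing the cut matter.

**Proposition 8.** *Let $f$ have $k$ states, and let $Y\subseteq\Sigma^a$ and $Z\subseteq\Sigma^*$ be finite. If some $m$ guards $L$ on $YZ$, then the matrix $E=(L(yz))_{y\in Y,\,z\in Z}$ has rank at most $k$.*

**Proof.** Let $t\ge1$. The Kronecker power $E^{\otimes t}$ has rows $\bar y\in Y^t$ and columns $\bar z\in Z^t$. Its entry at $(\bar y,\bar z)$ is $1$ iff the sequence $y_1z_1,\dots,y_tz_t$ is clean. Each such entry has a diagram. Label the entry by the crossing vector at $a$ and the first $a$ symbols of the last row. There are at most $k^t(|\Delta|+1)^a$ labels.

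Suppose $(\bar y,\bar z)$ and $(\bar y',\bar z')$ have the same label. Proposition 7 gives a diagram for $(\bar y,\bar z')$. Its last row equals that of $(\bar y',\bar z')$: to the right of $a$ by construction, and to the left of $a$ because the labels agree. Since $m$ guards $L$, the sequence for $(\bar y,\bar z')$ is clean. It also has the same label.

So the entries with a given label form a product of a set of rows and a set of columns. Thus $E^{\otimes t}$ is a sum of at most $k^t(|\Delta|+1)^a$ matrices of rank one, and
$$\operatorname{rank}(E)^t=\operatorname{rank}(E^{\otimes t})\le k^t(|\Delta|+1)^a.$$
Take $t$-th roots and let $t$ tend to infinity. ∎

**Theorem 9.** *Suppose an automatic learner with $k$ states* **LNCEx**-*learns $L\cup F$ from fat texts for every finite $F\subseteq\Sigma^*$. Then, for $u$ as in Proposition 6, the language $L\cap\Sigma^{\ge u}$ has rank at most $k$ and width at most $2^k$.*

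**Proof.** Fix $a$ and consider the matrix of $L\cap\Sigma^{\ge u}$ with rows $\Sigma^a$. The columns $z$ with $a+|z|<u$ are zero. Every finite set of the other columns has rank at most $k$, by Propositions 6(c) and 8. So at most $k$ columns span all columns. A row is determined by its entries in these columns, and hence there are at most $2^k$ different rows. ∎

Part (a) of the following corollary applies within the original model of [JKS17]. It shows that the number of states of their learners cannot be bounded independently of the family, however large the memory alphabet is.

**Corollary 10.** *Consider automatic* **LNCEx**-*learners on fat texts, with $\Sigma=\{0,1\}$.*

(a) *Let $E_p$ be the set of words in which the number of ones is divisible by $p$. Every learner for the automatic family $\{E_p\cup F:|F|\le p^2\}$ has at least $p$ states.*

(b) *The class of regular languages has no learner.*

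(c) *The class of finite variants of $\{0^n1^n:n\in\mathbb N\}$ has no learner.*

**Proof.** For (a), take $u$ for $L=E_p$ from Proposition 6. Let $Y=\{1^i0^{u+p-i}:i<p\}$ and $Z=\{1^j:j<p\}$. Then $|YZ|=p^2$, so Propositions 6(c) and 8 apply. The matrix in question is a $p\times p$ permutation matrix. Part (b) follows from (a).

For (c), the words $0^{a-i}1^i$ with $1\le i\le a/2$ have different residuals, so every finite variant has infinite width. Now apply Theorem 9. ∎

## 4 Hypothesis-Size Memory and Fat Texts

The learners below keep finitely many tracks in their memory. Some tracks hold the configuration of a Turing machine, the *controller*, which makes one step in each round. In a single round the learner can also copy a track, compare two tracks, or apply a fixed automatic function to some tracks and the current datum. All these updates are automatic. Bounds on lengths are stored in unary.

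One track holds the conjecture. Given an indexed family $(L_i)$, we fix decidable systems of names for the languages $L_i$ and the singletons $\{x\}$. All other strings denote $\emptyset$. To *query* a language is to conjecture it and to note in the next round whether a counterexample arrives. In this way the controller can test whether $L_i\subseteq L$, and whether $x\in L$, for the target $L$.

**Theorem 11.** *For a class $\mathcal L$ closed under finite variants, the following are equivalent.*

(a) *$\mathcal L\subseteq\mathrm{FV}(\mathcal F)$ for some automatic family $\mathcal F$.*

(b) *$\mathcal L$ is* **AutoNCIt**-*learnable.*

(c) *$\mathcal L$ is* **AutoHypLNCEx**-*learnable from fat texts.*

**Proof.** Clearly (b) implies (c).

*(c) implies (a).* Let the learner have $k$ states and put $K=2^k$. We show that every $L\in\mathcal L$ is a finite variant of some $U_\theta$ built from $K$-tables.

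Take $f,u,S$ from Proposition 6. For each $n$, some member of $S$ guards $L$ on the words with lengths between $u$ and $n$. Since $S$ is finite, one $m\in S$ does so for infinitely many $n$. This $m$ guards $L$ on $\Sigma^{\ge u}$. Put $L'=L\cap\Sigma^{\ge u}$ and $S'=\{f(m,x):x\in L'\}\subseteq S$. Then
$$L'=\{x\in\Sigma^{\ge u}:f(m,x)\in S'\}.$$

Let $\ell\ge\max(u,1)$ bound the lengths of the strings in $S$. For a set $P$ of states of the automaton for $f$, let $R_P$ consist of those $z$ for which $conv(\epsilon,z,\epsilon)$ is accepted from some state in $P$. The subset construction gives one $K$-table which accepts $R_P$ from state $P$, for every $P$.

If $|y|=\ell$, then $y^{-1}L'=R_P$, where $P$ is the set of states reached on the strings $conv(m,y,m')$ with $m'\in S'$. By Theorem 9, $L'$ has width at most $K$. Hence we can choose $\theta_0,\dots,\theta_{\ell-1}$ to follow the residuals of $L'$, with $\theta_{\ell-1}$ leading to a state $P$ for which $R_P$ is the residual reached. Let $\theta_\ell$ be the table of the subset construction. Then $U_\theta=L'$.

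*(a) implies (b).* We adapt the learner of [JKS17, Theorem 14(a)]. Let $\mathcal F=(K_\alpha)_{\alpha\in I}$. List $\mathrm{FV}(\mathcal F)$ effectively as
$$L_i=(K_{\alpha_i}\cap\Sigma^{\ge u_i})\cup F_i,$$
where all words in $F_i$ are shorter than $u_i$. These languages are effectively regular, so inclusion between them is decidable.

The controller stores a name for a language $B$, initially $\emptyset$. Two tracks hold a number $n$, initially $0$, and an index $\alpha$. Until $\alpha$ is first set, we read $K_\alpha$ as $\emptyset$. Let $L$ be the target.

**Algorithm of the learner**

At the start of every round: if the datum is a word $x\notin K_\alpha$ with $|x|>n$, set $n=|x|$.

The controller runs the following stages for $i=0,1,2,\dots$

1. If $B\not\subseteq L_i$, or a query shows $L_i\not\subseteq L$, end the stage.
2. In one round, set $B=L_i$, $\alpha=\alpha_i$ and $n=\max(n,u_i)$. Then copy $n$ to a track $N$.
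3. Query $\{x\}$ for all $x\notin L_i$ with $|x|\le N$. If one of these words is in $L$, end the stage.
4. Conjecture $L_i$, and leave the memory unchanged for as long as $n=N$. When $n\ne N$, end the stage.

**End Algorithm**

Neither $B$ nor $n$ ever decreases, and the following invariants are maintained.

- (I1) $B\subseteq L$.
- (I2) $B$ and $K_\alpha$ agree on all words longer than $n$.
- (I3) Every word read so far is in $B$ or has length at most $n$.

Suppose $L_i\ne L$ and stage $i$ reaches step 4. Then some $x\in L-L_i$ is longer than $N$. Once $x$ has been read, (I3) gives $n>N$, so the stage ends.

Suppose $L_i=L$. Then stage $i$ passes step 1 by (I1), and it passes step 3. By (I2), $n$ does not change after step 2. Thus the whole memory converges, with a correct conjecture on the conjecture track.

Finally, let the learner output its whole memory, and interpret a memory as the language named on its conjecture track. The resulting learner is iterative. ∎

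Without a memory bound, the test "$x\in K_\alpha$" can be replaced by a process which never comes to rest. Let $(L_i)$ be an indexed family and $(u_i)$ a recursive sequence of numbers. An *inspector* consists of an automatic function updating a string from a datum, a regular set of *alarm* strings, and a recursive sequence of starting strings, one for each $i$.

The inspector is *complete* if, for every $i$, the run from the $i$-th starting string reaches an alarm on each infinite sequence containing a word of $\Sigma^{\ge u_i}-L_i$. It is *weakly complete* if this holds whenever one such word occurs infinitely often. An index $i$ is *quiet* if this run reaches no alarm on any sequence over $L_i\cup\{\#\}$.

**Proposition 12.** *Given a complete inspector, the class $\{L_i:i\text{ is quiet}\}$ is* **AutoNCEx**-*learnable. Given a weakly complete inspector, it is* **AutoNCEx**-*learnable from fat texts.*

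**Proof.** The learner records the greatest length $n$ of a datum so far. In stage $i$ it starts the inspector for $i$, passes all further data to it, and remembers whether an alarm has occurred. After this start it sets $N=\max(n,u_i)$. It queries $L_i$, and $\{x\}$ for all $x\notin L_i$ with $|x|\le N$. If a query shows $L_i\ne L$, the stage ends. Otherwise the learner conjectures $L_i$ until an alarm has occurred, and then the stage ends.

Suppose $L_i\ne L$ and the queries do not show this. Then some $x\in L-L_i$ is longer than $N$. All occurrences of $x$ in the text are passed to the inspector, so the stage ends. A stage with $L_i=L$ and quiet $i$ never ends. Hence the learner stays in some stage forever, and the conjecture of this stage is correct. ∎

**Theorem 13.** *For an indexed family $\mathcal L$ closed under finite variants, the following are equivalent.*

(a) *There is a $K$ such that every $L\in\mathcal L$ has a finite variant of width at most $K$.*

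(b) *$\mathcal L$ is* **AutoNCEx**-*learnable from fat texts.*

(c) *$\mathcal L$ is* **AutoLNCEx**-*learnable from fat texts.*

**Proof.** Clearly (b) implies (c), and (c) implies (a) by Theorem 9.

Assume (a). Let $(L_i,u_i)$ run effectively through all pairs of a member of $\mathcal L$ and a number. The inspector for $i$ has its own controller, which does the following for $n=u_i,u_i+1,\dots$ It searches the finitely many strings $\theta$ of $n+1$ $K$-tables for one such that $U_\theta$ agrees with $L_i$ on all lengths from $u_i$ to $n$. If there is none, it raises an alarm. Otherwise it installs $\theta$, $u_i$ and $n$ on three tracks, in one round.

In every round the datum is tested against the installed values, if there are any. A word $x\notin U_\theta$ with $u_i\le|x|\le n$ raises an alarm. This test is automatic by Example 4(a).

Unless a search fails, every word of $\Sigma^{\ge u_i}-L_i$ would raise an alarm in all sufficiently late rounds. So the inspector is weakly complete. If $L_i$ agrees on $\Sigma^{\ge u_i}$ with a language of width at most $K$, then no search fails and $i$ is quiet. Thus every member of $\mathcal L$ has a quiet index, and Proposition 12 applies. ∎

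## 5 Unrestricted Memory and Arbitrary Texts

On arbitrary texts, guarding is all that a learner has to achieve.

**Proposition 14.** *For an indexed family $\mathcal L$ closed under finite variants, the following are equivalent.*

(a) *There is one partial automatic function $f$ such that, for every $L\in\mathcal L$, some string guards $L$ on some set $\Sigma^{\ge u}$.*

(b) *$\mathcal L$ is* **AutoNCEx**-*learnable.*

(c) *$\mathcal L$ is* **AutoLNCEx**-*learnable.*

**Proof.** Clearly (b) implies (c), and (c) implies (a) by Proposition 6(a) and (b).

Assume (a). Let $(L_i,u_i,m_i)$ run effectively through all triples of a member of $\mathcal L$, a number and a string. The inspector for $i$ starts $f$ at $m_i$ and feeds it the data from $\Sigma^{\ge u_i}$. It raises an alarm if $f$ becomes undefined. Its controller copies the current value of $f$ infinitely often. By dovetailing, it searches for a dirty sequence $\tau$ over $\Sigma^{\ge u_i}$ such that $f(m_i,\tau)$ equals one of the copies. If it finds one, it raises an alarm.

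If the actual data are dirty and $f$ stays defined, this search succeeds. So the inspector is complete. If $m_i$ guards $L_i$ on $\Sigma^{\ge u_i}$, then $i$ is quiet. Now apply Proposition 12. ∎

A morphism $\mu$ of $\Gamma^*$ is *uniform of length $b$* if it maps every letter to a word of length $b$. We always require $b\ge2$. For a finite set $\mathcal S$ of uniform morphisms, let $R(\mathcal S)$ be the set of infinite words
$$\mu_0(\mu_1(\cdots\mu_{h-1}(s)\cdots)),\qquad h\ge0,\quad \mu_0,\dots,\mu_h\in\mathcal S,\quad s=\mu_h(s).$$
The fixed point $s$ is determined by its first letter, so these words are uniformly recursive.

An *automatic sequence* is the image of a fixed point of a uniform morphism $\mu$ under a letter-to-letter map $\pi$ (see [Cob72, AS03]). After enlarging $\Gamma$ if necessary, it belongs to $R(\{\pi\circ\mu,\mu\})$. Examples are the Thue–Morse word and the characteristic sequence of the powers of two.

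**Theorem 15.** *Let $\mathcal S$ be a finite set of uniform morphisms and $A$ a deterministic finite automaton. Let $L_{\alpha,r}$ be the set of words $x$ such that $A$ accepts $conv(\alpha,x)$ with advice $r$. Then the class of all finite variants of the languages $L_{\alpha,r}$, with $\alpha$ any string over the index alphabet and $r\in R(\mathcal S)$, is* **AutoNCEx**-*learnable.*

**Proof.** The class is an indexed family, so it suffices to verify Proposition 14(a).

Intuitively, $r$ splits at every scale into aligned blocks of at most $|\Gamma|$ kinds. The function $f$ does not know which kind occurs where. It therefore records the effect of the datum on $A$ under each possibility. The blocks grow geometrically from round to round, so that all records fit into constant space per cell. The difficulty is that longer data keep opening new parts of the tape. These parts have to work at smaller scales than the older ones.

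*Tags.* Let $r$ be given by $\mu_0,\dots,\mu_h$ and $s$. Put $\mu_j=\mu_h$ for $j>h$. There are infinite words $s_j$ with $s_0=r$ and $s_j=\mu_j(s_{j+1})$ for all $j$. Let $b_j$ be the length of $\mu_j$, and let $q_0=1$ and $q_{j+1}=q_jb_j$. For a position $p$ define
$$\gamma_j(p)=s_j(\lfloor p/q_j\rfloor),\qquad d_j(p)=\lfloor p/q_j\rfloor\bmod b_j.$$
Let $\kappa_j(p)=1$ if $q_j$ divides $p+1$, and $\kappa_j(p)=0$ otherwise. Then
$$\gamma_j(p)=\mu_j(\gamma_{j+1}(p))\,(d_j(p)).\tag{1}$$
Define maps $\varphi_{j,p}:\Gamma\to\Gamma$ by letting $\varphi_{0,p}$ be the identity and $\varphi_{j+1,p}(\gamma)=\varphi_{j,p}\bigl(\mu_j(\gamma)(d_j(p))\bigr)$. By (1),
$$r(p)=\varphi_{j,p}(\gamma_j(p)).\tag{2}$$
Moreover, $\kappa_0(p)=1$, and $\kappa_{j+1}(p)=1$ iff $\kappa_j(p)=1$ and $d_j(p)=b_j-1$. The digits satisfy $d_j(0)=0$ and $d_j(p+1)=(d_j(p)+\kappa_j(p))\bmod b_j$.

The *tag* of $p$ at level $j$ is $D_j(p)=(\mu_j,d_j(p),\kappa_j(p),\varphi_{j,p})$. Tags range over a finite set depending only on $\mathcal S$. By the recurrences above, $D_j(p)$ is a fixed function of $D_{j-1}(p)$ and $D_j(p-1)$. The first argument is omitted if $j=0$, and the second is replaced by $\mu_j$ if $p=0$.

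*Memory.* Let $L$ be a finite variant of $L_{\alpha,r}$. Choose $u\ge|\alpha|$ such that the two languages agree on $\Sigma^{\ge u}$. The memory has three tracks.

- The first holds $\alpha$.
- The second initially holds the string $\mu_0\cdots\mu_h$. Its first letter is deleted after each round, unless it is the only letter. Thus it supplies $\mu_t$ in round $t$.
- The third is a tape, initially empty. Each cell has room for a tag, a mark and two *slots*.

Let $m$ be this initial memory. Let $x_0,x_1,\dots\in\Sigma^{\ge u}$ be the data, and put $N_{-1}=0$.

**Update Algorithm for round $t$**

1. Extend the tape to length $N_t=\max(N_{t-1}+1,|x_t|)$. The new cells form *region $t$*. Mark the first of them, and leave their slots empty.

   (\* Let $i(p)$ be the region of cell $p$. The *level* of $p$ in round $t$ is $t-i(p)$. \*)

2. Give every cell its tag at its current level.

3. Call a cell an *end* if its new tag has $\kappa=1$. Split the tape after each end into *segments*.

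   (\* The last cell has level $0$, so it is an end. \*)

4. Compute the *summary* of each segment, as defined below, and write it into the rightmost empty slot of that segment.

**End Update Algorithm**

Step 2 can be done in one sweep from left to right. Let $p$ have level $j$. If $j>0$, its old tag is $D_{j-1}(p)$. If $p$ is unmarked, then $D_j(p-1)$ is the new tag of $p-1$. If $p>0$ is marked, then $p-1$ has level $j+1$, so $D_j(p-1)$ is its old tag. Cell $0$ has level $t$, and $\mu_t$ is supplied.

*Summaries.* Suppose $p$ has level $j$ and is not an end. Then $\gamma_j(p+1)=\gamma_j(p)$. If $p+1$ is unmarked, its level is also $j$. If it is marked, its level is $j-1$, and (1) gives $\gamma_{j-1}(p+1)$ from $\gamma_j(p)$ and the new tag of $p+1$.

Consequently, a finite automaton which is told the value $\gamma_j(p)$ for the first cell $p$ of a segment, where $j$ is the level of $p$, can propagate it through the segment. By (2) it obtains $r$ on the whole segment. The same rules can be run from any guess $\gamma\in\Gamma$.

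Let $Q_A$ be the state set of $A$. The summary of a segment is the following map $\Gamma\times Q_A\to Q_A$. It sends a guess and a state to the state which $A$ reaches on the part of $conv(\alpha,x_t)$ in the segment, using the advice produced from the guess. Cells beyond the end of $x_t$ leave the state unchanged.

There are only finitely many such maps, and a finite automaton can compute the summary while it crosses the segment. It can also check that exactly the prescribed slot has received this summary. Hence the algorithm defines a partial automatic function $f$, which depends only on $A$ and $\mathcal S$.

**Claim 16.** *In every round, every segment has an empty slot.*

A *block of level $j$* is an interval $[nq_j,(n+1)q_j)$ with $n\in\mathbb N$. Any two blocks are nested or disjoint. A block of level $j$ with last cell $p$ is *served* in round $i(p)+j$. The ends of round $t$ are exactly the last cells of the blocks served in that round, and we associate each summary with the corresponding block.

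A block properly containing another has a higher level, and its last cell is not further to the left. It is therefore served strictly later. In particular, the blocks served in one round are disjoint. So each of them contains only one end, and is a final part of its segment.

We show by induction on the rounds that each summary is stored inside its block. Let a block $\beta$ of level $j$ be served. An earlier summary stored in $\beta$ belongs to a block which meets $\beta$ and was served earlier. This block must be a proper sub-block of $\beta$. The number of proper sub-blocks is
$$\sum_{g<j}q_j/q_g\le q_j\sum_{g<j}2^{-g}<2q_j.$$
As $\beta$ has $2q_j$ slots, one of them is empty. So the rightmost empty slot of the segment exists and lies in $\beta$. This proves the claim.

Thus $f(m,\sigma)$ is defined for every sequence $\sigma$ over $\Sigma^{\ge u}$. The marks in $f(m,\sigma)$ determine the number of rounds and all the numbers $N_t$. For the fixed morphisms $\mu_j$, these determine the segments of each round and the slots used for them. No slot is ever overwritten.

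Evaluating the summaries of round $t$ at the true values $\gamma_j(p)$, and composing them, gives the final state of $A$ on $conv(\alpha,x_t)$ with advice $r$. Hence $f(m,\sigma)$ determines whether $\sigma$ is clean. So $m$ guards $L$ on $\Sigma^{\ge u}$. ∎

The construction uses residues of positions modulo numbers with bounded prime factors. The next theorem shows that, for the families $\mathcal D_r$ of Example 4(b), such residues must almost determine the advice locally.

**Theorem 17.** *Let $r\in\{0,1\}^\omega$, and suppose an automatic learner with $k$ states* **LNCEx**-*learns $\mathcal D_r$ from all texts. Then for every $w\ge1$ there is a $t$ with the following property. For every $c$, at most $k^2$ words of length $w$ occur in $r$ at infinitely many positions congruent to $c$ modulo $(k!)^t$.*

**Proof.** Apply Proposition 6 to $L=C_r$, obtaining $f,u,S$. Fix $m\in S$, and increase $u$ so that $u\ge|m|$. All diagrams below have top row $m$. A column is *blank* if its position is at least $|m|$ and all data rows carry the letter $2$ in it.

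**Claim 18.** *Suppose a diagram of height $t$ has $k^t$ consecutive blank columns. Then there is a cut in this stretch at which any multiple of $(k!)^t$ blank columns can be inserted so as to give a diagram. The inserted columns depend only on their number and on the crossing vector at this cut.*

Let $G_t$ be the directed graph whose vertices are the crossing vectors of diagrams of height $t$ at cuts $a\ge|m|$. There is an edge from $v$ to $v'$ if some diagram has a blank column with $v$ on its left and $v'$ on its right. Fix such a column for each edge. The graph $G_0$ is a single vertex with a loop.

Between two given vertices there is at most one walk of each length. To see this, fix a left part of a diagram ending in the first vertex, and a right part of a diagram starting from the second. By Proposition 7, putting the columns of a walk between them gives a diagram. Its data rows depend only on the length of the walk, and they determine all its crossing vectors.

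Let $\xi$ be a shortest nonempty closed walk at $v$, and let $\xi'$ be any nonempty closed walk at $v$. By uniqueness, $\xi\xi'=\xi'\xi$. So $\xi'$ begins with $\xi$, and by induction it is a power of $\xi$.

We show by induction on $t$ that the length of $\xi$ divides $(k!)^t$. This is clear for $t=0$. Deleting the last coordinate maps $\xi$ to a closed walk in $G_{t-1}$. This walk is the $g$-th power, for some $g$, of a shortest closed walk, whose length $\ell$ divides $(k!)^{t-1}$. The vertices of $\xi$ after $0,\ell,\dots,(g-1)\ell$ steps are distinct, as $\xi$ is shortest. They differ only in their last coordinate. So $g\le k$, and $g\ell$ divides $(k!)^t$.

Finally, $k^t$ consecutive blank columns have $k^t+1$ cuts, so some crossing vector repeats and lies on a closed walk. Inserting a suitable power of the shortest closed walk at this vector proves the claim.

Now let $w$ be given. Put $D=|\Delta|+1$, where $\Delta$ is the memory alphabet of $f$, and choose $t$ with
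$$(k^2+1)^t>k^{2t}D^w.\tag{3}$$
Let $q=(k!)^t$ and fix $c$. Let $U$ be the set of words of length $w$ which occur in $r$ at infinitely many positions congruent to $c$ modulo $q$. Suppose, for a contradiction, that $|U|>k^2$.

Fix $v_0\in U$ and a large number $j$. Choose occurrences of $v_0$ at positions $a_1,\dots,a_j$, all congruent to $c$ modulo $q$, with
$$a_1\ge u+k^t,\qquad a_{i+1}\ge a_i+w+k^t.$$
Call $[a_i,a_i+w)$ the $i$-th *window*. For $\bar v=(v_1,\dots,v_j)\in U^j$, let $x(\bar v)$ be the word of length $a_j+w$ which has the bitwise complement of $v_i$ in the $i$-th window and the letter $2$ elsewhere. This word is outside $C_r$ iff $r$ shows $v_i$ in the $i$-th window for every $i$. That is the case only for $\bar v=(v_0,\dots,v_0)$.

Let $V$ be a $t$-element subset of $U^j-\{(v_0,\dots,v_0)\}$. Listing the words $x(\bar v)$, $\bar v\in V$, in a fixed order gives a clean sequence, and hence a diagram. Label $V$ by the crossing vectors at the $2j$ window boundaries and by the contents of the last row inside the windows. There are at most $(k^{2t}D^w)^j$ labels and $\binom{|U|^j-1}{t}$ sets. By (3), for large $j$ two different sets $V$ and $V'$ have the same label.

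Their diagrams agree in all columns outside the windows. Indeed, consider a maximal piece outside the windows. By Proposition 7 it can be transplanted from one diagram into the other. This leaves the data rows unchanged, and so it leaves the diagram unchanged. Since the labels agree, the two last rows are equal everywhere.

Pick $\bar v\in V-V'$. For $i=1,\dots,j$ in turn, apply Claim 18 to the gap before the $i$-th window. Insert a multiple of $q$ blank columns so that this window moves onto an occurrence of $v_i$ in $r$. This is possible because $v_i\in U$ and every window stays at a position congruent to $c$. Insert the same columns at the same places in both diagrams, so that their last rows remain equal.

Among the stretched words, only the one coming from $\bar v$ lies outside $C_r$. So the sequence $\sigma$ coming from $V'$ is clean, while the sequence $\tau$ coming from $V$ has exactly one word outside $C_r$. Thus $C_r\cup\mathrm{content}(\tau)\in\mathcal D_r$ and $f(m,\tau)=f(m,\sigma)\in S$. This contradicts Proposition 6(b). ∎

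For Sturmian words we use the following standard description [Lot02, Chapter 2]. If $r$ is Sturmian, there are an irrational $\vartheta$ and a real $\rho$ with this property. For each $w$, the circle $\mathbb R/\mathbb Z$ splits into $w+1$ arcs of positive length, such that the factors of length $w$ at positions $p$ and $p'$ are equal iff $p\vartheta+\rho$ and $p'\vartheta+\rho$ lie in the same arc. The Fibonacci word is a recursive example.

**Corollary 19.** (a) *If $r$ is an automatic sequence, then every family which is automatic with advice $r$ is* **AutoNCEx**-*learnable.*

(b) *If $r$ is Sturmian, then $\mathcal D_r$ is automatic with advice $r$ but not* **AutoLNCEx**-*learnable. If $r$ is also recursive, then $\mathcal D_r$ is* **AutoNCEx**-*learnable from fat texts.*

**Proof.** Part (a) is a special case of Theorem 15.

For (b), $q\vartheta$ is irrational for every $q\ge1$. So the points $p\vartheta+\rho$ with $p$ in a fixed residue class modulo $q$ visit every arc infinitely often. All $w+1$ factors of length $w$ therefore recur in every residue class. For $w=k^2$ this contradicts the conclusion of Theorem 17. The last statement follows from Theorem 13, applied to $\mathrm{FV}(\{C_r\})$. ∎

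The three settings of Table 1 already differ on regular languages. Let $r_p=(10^{p-1})^\omega$. For a set $P$ of positive integers, let $\mathcal C_P=\mathrm{FV}(\{C_{r_p}:p\in P\})$.

**Corollary 20.** (a) *$\mathcal C_P$ is* **AutoNCEx**-*learnable from fat texts, for every $P$.*

(b) *$\mathcal C_P$ is* **AutoNCEx**-*learnable iff only finitely many primes divide members of $P$.*

(c) *$\mathcal C_P$ is* **AutoHypNCEx**-*learnable iff $P$ is finite.*

*The same statements hold with least counterexamples.*

**Proof.** (a) Apply Theorem 13 to the class for the set of all positive integers, which contains $\mathcal C_P$.

(b) Suppose only finitely many primes occur. For each such prime $\ell$, let $\mu_\ell$ map $1$ to $10^{\ell-1}$ and $0$ to $0^\ell$. Then $\mu_\ell(r_p)=r_{\ell p}$. Also, $r_1$ is a fixed point of the morphism which doubles each letter. So all $r_p$ with $p\in P$ lie in one set $R(\mathcal S)$, and Theorem 15 applies.

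Conversely, suppose a learner has $k$ states, and a prime $\ell>k^2$ divides some $p\in P$. For $q=(k!)^t$, the multiples of $q$ take $p/\gcd(p,q)\ge\ell$ residues modulo $p$, each infinitely often. Different residues give different factors of $r_p$ of length $p$. As $\mathcal D_{r_p}\subseteq\mathcal C_P$, this contradicts Theorem 17.

(c) We use Theorem 11. Finitely many regular languages form an automatic family. Conversely, let $\mathcal C_P\subseteq\mathrm{FV}(\mathcal F)$, where the automaton for $\mathcal F$ has $h$ states. Let $y_n$ consist of $n$ letters $2$ followed by the letter $1$. For each member $K_\alpha$ of $\mathcal F$, the set $\{n:y_n\in K_\alpha\}$ is eventually periodic with period at most $h$. But $y_n\in C_{r_p}$ iff $p$ divides $n$. Hence $p\le h$ for all $p\in P$. ∎

## 6 Conclusions

We examined how far the learnability of automatic families from negative counterexamples [JKS17] extends when the hypothesis space is unrestricted. For classes closed under finite variants, iterative and hypothesis-size learners gain the finite variants and nothing else. For indexed families with this closure, unrestricted memory on fat texts reaches exactly bounded width, up to finite variants. Unrestricted memory on arbitrary texts lies strictly between the two, as Table 2 shows. In none of these three characterisations (Theorems 11 and 13, Proposition 14) do least counterexamples help.

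| Class | Iterative or hypothesis-size memory | Unrestricted memory, arbitrary texts | Unrestricted memory, fat texts |
|---|---|---|---|
| Finite variants of an automatic family | yes | yes | yes |
| $\mathcal C_P$, with $P$ the powers of two | no | yes | yes |
| $\mathcal C_P$, with $P$ the primes | no | no | yes |
| All regular languages over $\{0,1\}$ | no | no | no |

**Table 2.** Automatic learnability from negative counterexamples for four kinds of classes of regular languages.

For arbitrary texts, Proposition 14 is exact but does not describe the learnable classes in terms of their languages alone. In particular, we do not know whether the automatic sequences are the only uniformly recurrent morphic words $r$ for which $\mathcal D_r$ is learnable. In view of Theorem 17, this resembles the question of Krawczyk and Müllner [KM21] whether automaticity of a minimal substitutive system is characterised by its being a finite-to-one extension of an odometer. We also leave open whether the learners in Corollary 19(a) can work with word-size memory.
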